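# Exponentially Fast Global Optimization for All Subanalytic Ranking Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an unknown function on $[0,1]^d$ from pairwise comparisons. Malherbe and Vayatis left open which classes of functions allow the ranking approach to converge exponentially, as Pure Adaptive Search does. We show that one deterministic algorithm does so for every function whose ranking rule is subanalytic. No continuity, growth condition or knowledge of a ranking structure is needed, and each answer may be wrong with any fixed probability below $1/2$. The result follows from a more general theorem: a solution of any first-order problem about the solid part of an unknown subanalytic set can be found to $n$ digits with $O(n)$ membership queries. This covers max-min problems, bilevel problems and equilibria of ordinal games. We also prove that the exponential rate is optimal on this class even when exact values are available, and that it fails for general o-minimal functions.

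## 1. Introduction

Malherbe and Vayatis (2016) observed that the task of maximizing a function depends only on how the function ranks pairs of points. Their algorithms RankOpt and AdaRankOpt learn this ranking rule and need no smoothness. Their analysis leaves a wide gap. The upper bounds are polynomial, like those of random search. The lower bound is exponential and comes from Pure Adaptive Search (Zabinsky and Smith, 1992), an idealized method which knows the level sets. Their first open question is to identify classes of functions for which the loss decreases exponentially.

The exponential rates known for comparison-based methods rely on special geometry, such as convexity, scaling invariance, a known linear model, or level sets that are roughly round near the optimum. A curved ridge or a cusp at the optimum generally falls outside these assumptions.

We show that subanalyticity alone is enough. This property holds for all objectives given by the usual finite formulas on a compact domain. We make three contributions.

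1. A single algorithm converges exponentially on every subanalytic ranking rule, continuous or not (Theorem 5).
2. The same rate holds for every problem that can be stated with finitely many quantifiers about the solid parts of subanalytic sets (Theorems 3 and 7).
3. The rate cannot be improved, and subanalyticity cannot be weakened to o-minimality (Theorem 8).

These are results on attainable rates. The algorithm differs from RankOpt, its constants depend on the function and can be very large, and it is not proposed as a practical method.

Section 2 gives the framework. Section 3 treats the case where a finite amount of advice about the function is available. Section 4 removes the advice, states the lower bounds and discusses earlier work. The proofs are in the appendices.

## 2. Global optimization and subanalytic ranking rules

### 2.1 Setup and notations

**Setup.** Let $\mathcal X=[0,1]^d$ and let $f:\mathcal X\to\mathbb R$ be unknown. We write $y\succ x$ when $f(y)>f(x)$. A query asks whether $y\succ x$ for two chosen points. Answers are flipped independently with an unknown probability $p\in[0,1/2)$, so $p=0$ is the noiseless case. After $n$ queries the algorithm returns a point $\hat X_n$. The loss of a point $x$ is
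$$q(x)=\mu(\{y\in\mathcal X: y\succ x\}).$$
This loss depends only on the ranking rule. When $f$ has no flat part, it is of order $1/n$ for random search and $e^{-n+o(n)}$ for Pure Adaptive Search.

**Notations.** The Lebesgue measure is $\mu$. Norms and distances refer to the sup norm, and cubes are parallel to the axes. The closure of a set $T$ is $\overline T$. Its *solid part* $\operatorname{reg}T$ is the closure of its interior.

### 2.2 The subanalytic ranking structure

A bounded set is *subanalytic* if it is a finite union of coordinate projections of sets
$$\{z\in Q: g_0(z)=0,\ g_1(z)>0,\dots,g_l(z)>0\},$$
where $Q$ is a closed cube and the $g_i$ are analytic near $Q$. A bounded function is subanalytic if its graph is.

**Definition 1 (Subanalytic ranking rules).** *The ranking rule of $f$ is subanalytic if the set $A_f=\{(x,y)\in\mathcal X^2:y\succ x\}$ is subanalytic.*

This holds whenever $f=\psi\circ h$ with $h$ subanalytic and $\psi$ an arbitrary strictly increasing function. Bounded subanalytic functions include the functions analytic near a closed cube. They are stable under sums, products, composition, roots, absolute values, definitions by cases and partial maximization.

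The class therefore contains the polynomial and sinusoidal ranking rules of all degrees, the test problems of Malherbe and Vayatis, and the usual training losses of neural networks with bounded weights. Unknown subanalytic constraints with a feasible set of positive volume are covered by ranking infeasible points last. The class has no finite-dimensional parametrization.

## 3. Optimization with finite advice

### 3.1 Programs and problems

Let $B\ge1$ be an integer, and let $A_1,\dots,A_l$ be subanalytic subsets of cubes $[-B,B]^{m_i}$. They are known only through membership queries, with the same noise as above. A comparison is a membership query to $A_f$.

A *program* is a finite list of instructions acting on real registers. It may use rational constants, arithmetic operations, roots, sign tests and queries, each costing one step. There are countably many programs. A program may thus contain finitely many bits of advice about the sets, but no arbitrary real number.

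**Definition 2 (Problem).** *A problem is a first-order formula $\phi(z_1,\dots,z_k)$ whose variables all range over $[-B,B]$. Its atoms are polynomial inequalities with rational coefficients and conditions stating that a tuple of variables lies in some $\operatorname{reg}A_i$. A solution is a point satisfying $\phi$.*

Solid parts are used because queries cannot in general detect null sets. Nothing is lost when $f$ is continuous. In that case $y\succ x$ holds if and only if there are nonempty relatively open cubes $O_0\ni x$, $O_1$, $O_2$, $O_3\ni y$ in $\mathcal X$ with $O_i\times O_{i+1}\subset\operatorname{reg}A_f$ for $i=0,1,2$. The direct implication follows from the intermediate value theorem. Conversely, $f(x')\le f(y')$ for all $(x',y')\in\operatorname{reg}A_f$, with strict inequality almost everywhere on $O_1\times O_2$.

For continuous objectives with subanalytic ranking rules, problems therefore include:

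- solving $\max_x\min_y f(x,y)$;
- maximizing one objective over the maximizers of another;
- finding a pure Nash equilibrium from the players' rankings of strategy profiles.

### 3.2 Convergence analysis

The next theorem is the core of the paper.

**Theorem 3 (Constant cost per digit).** *Fix subanalytic sets $A_i$, a noise level $p<1/2$ and a problem which has a solution. There exist a solution $b$, a program and a constant $C$ with the following property. On input $n\ge2$, the program stops within $Cn$ steps and returns a point within $2^{-n}$ of $b$, with certainty if $p=0$ and with probability at least $1-C/n^2$ otherwise.*

When $f$ is discontinuous, points close to a maximizer may still be bad. Applying Theorem 3 to the coefficients of a suitable curve removes this difficulty.

**Proposition 4 (Exponential loss with advice).** *Let $f$ have a subanalytic ranking rule and let $p<1/2$. There exist a program and constants $c,C>0$ such that, on any large input $N$, the program outputs at most $C$ points within $N$ steps. One of them lies in $\mathcal X$ and has loss at most $e^{-cN}$, with certainty if $p=0$ and with probability at least $1-C/N^2$ otherwise.*

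**Remark (Idea of the proof).** Bisection finds the boundary of a set along a line. The points we need are typically tips of cusps, which are too thin to be hit directly. Neither the distance to the tip nor the value of $f$ is observed, so neither can serve as a variable for extrapolation.

However, the *width* of the cusp can be measured, and all relevant quantities are Puiseux series in this width. Finitely many coefficients of these series, known to accuracy $\delta$, are enough to guide bisections at a suitable scale. Interpolating the results gives the same coefficients to accuracy $\delta^2$. Each quantifier then costs a constant factor, whereas nesting bisections would cost a factor $n$.

## 4. Adaptive algorithm and optimality of the rate

### 4.1 The AdaTrack algorithm

Let $P_1,P_2,\dots$ enumerate all programs. The algorithm shares its budget among them, as in the universal search of Levin (1973), and keeps the best point they propose. It has no parameter.

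> **1. Initialization:** Let $\hat x\leftarrow0$.
>
> **2. Rounds:** For $k=1,2,\dots$
>
> - For $j=1,\dots,k$, run $P_j$ on input $N=2^{k-j}$ for at most $N$ steps. Keep the first $k$ points of $\mathcal X$ that it outputs, or all of them if there are fewer.
> - For each kept point $y$, ask $2k^2+1$ times whether $y\succ\hat x$. If most answers are positive, let $\hat x\leftarrow y$.
>
> **3. Output:** $\hat X_n$ is the value of $\hat x$ at the end of the last round completed within $n$ queries.

### 4.2 Theoretical properties

**Theorem 5 (Exponential convergence).** *Let $f$ have a subanalytic ranking rule and let $p<1/2$. There is a constant $c>0$ such that AdaTrack satisfies*
$$q(\hat X_n)\le e^{-cn}\quad\text{for all large } n,$$
*deterministically if $p=0$ and almost surely otherwise.*

The usual error measures inherit this rate. Following Malherbe and Vayatis, we call the maximum of $f$ *identifiable* if $\mu(\{f\ge\max f-t\})>0$ for all $t>0$.

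**Corollary 6 (Values and distances).** *Let $f$ be a bounded subanalytic function with an identifiable maximum. Then $\max f-f(\hat X_n)$ decreases exponentially in the same sense. If $f$ is continuous, so does the distance from $\hat X_n$ to the set of maximizers.*

For a general problem, candidate solutions cannot be compared directly. The advice can nevertheless be removed.

**Theorem 7 (General problems).** *For every problem there is a randomized algorithm, independent of the sets $A_i$ and of $p$, with the following property. Whenever the $A_i$ are subanalytic and a solution exists, its output $\hat b_n$ after $n$ queries satisfies*
$$\limsup_{n\to\infty}\frac1n\log\|\hat b_n-b\|<0$$
*almost surely, for some solution $b$.*

We now turn to the limits of any method.

**Theorem 8 (Lower bounds).** *Let $d=2$. Consider any algorithm, possibly randomized, which may even observe the exact values of $f$ at both points of each query.*

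*(i) For every integer $D\ge1$ there is a semialgebraic $f$ such that, almost surely, $q(\hat X_n)\ge e^{-13n/D}$ for all large $n$.*

*(ii) There is a function $f$, definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, such that, almost surely, $q(\hat X_n)\ge e^{-30\sqrt{n\log n}}$ for all large $n$.*

**Remark (Tightness).** By (i), no algorithm is superexponential on the whole class, and for $d=2$ the constant $c$ must depend on $f$. Comparisons and exact values thus give the same type of optimal rate on this class. The rank from which the bound holds must also depend on $f$, since the maximum may sit on a narrow spike. Our rates are universal rates in the sense of Bousquet et al. (2021).

**Remark (Size of the class).** By Miller (1994), every o-minimal structure on the real field which is not polynomially bounded defines the exponential. By (ii), Theorem 5 fails for every such structure containing the subanalytic sets. In particular, enumerating programs does not by itself produce exponential rates.

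### 4.3 Comparison with previous works

**RankOpt and AdaRankOpt** (Malherbe and Vayatis, 2016). Their rates are polynomial and assume that the ranking rule lies in a structure, or a sequence of structures, given as input. The exponential rate is exhibited when the structure contains only the true rule. Theorem 5 needs no input structure.

**SOO and SequOOL** (Munos, 2011; Bartlett et al., 2019). These partition methods also use only comparisons. They reach $e^{-\Omega(\sqrt n)}$ and $e^{-\Omega(n/\log n)}$ when the near-optimality dimension is zero, and their bounds are polynomial otherwise. For the usual partitions, this dimension is already positive for $-|x_2-x_1^2|-(x_1-\theta)^2$ with $\theta\in(0,1)$. On the other hand, their bounds are explicit and apply to functions that are not subanalytic.

**Other comparison methods.** Kane et al. (2017) and Cohen-Addad et al. (2025) treat functions which are linear in known features. Jamieson et al. (2012) and Richtárik and Mahran (2026) treat smooth convex functions. Auger and Hansen (2016) study scaling-invariant functions, and Scheinberg and Xiong (2026) work with estimated normal directions. Exponential lower bounds for evolution strategies appear in Teytaud and Fournier (2008).

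**Nonsmooth methods with derivatives.** Davis and Jiang (2022) obtain nearly linear local convergence from subgradients, under quadratic growth and a smooth substructure which is generic among semialgebraic functions. Gebken and Ulbrich (2026) obtain superlinear rates from higher-order models under a growth assumption. We use no derivatives, values or genericity.

**Borrowed ideas.** Fitting Puiseux series to reach a singular endpoint is the power series endgame of Morgan et al. (1992), a form of Richardson extrapolation. There the path parameter and the equations are known. Describing thin sets as limits of better-behaved ones is in the spirit of Wilkie (1999). The selection rule in Theorem 7 follows Cover (1973), and noise is handled by the search procedure of Feige et al. (1994).

## 5. Conclusion and future work

Comparisons suffice to optimize every subanalytic ranking rule at an exponential rate, and to solve every first-order problem about solid subanalytic sets at that rate. Three questions remain. The first is to obtain explicit exponents for semialgebraic rules of a given degree. The second is to replace the enumeration of programs by a practical model selection step. The third is to determine which polynomially bounded o-minimal structures allow exponential rates.

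## Appendix A. Generic results on subanalytic sets

*Definable* means definable with real parameters in the structure $\mathbb R_{\rm an}$. The bounded definable sets are exactly the bounded subanalytic sets. We use two groups of known facts.

**(F1)** (van den Dries and Miller, 1996; van den Dries, 1998.)

- Definable sets are stable under Boolean operations and quantifiers.
- A definable subset of $\mathbb R$ is a finite union of points and intervals, whose number is bounded over any definable family.
- A definable function of one variable is piecewise continuous, and constant or strictly monotone on each piece.
- The domain of any definable function splits into finitely many definable cells on which the function is continuous.
- A point can be chosen definably in each member of a definable family of nonempty sets.
- A definable set is null if and only if its interior is empty, and $\dim(\overline T\setminus T)<\dim T$ for nonempty definable $T$.

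In particular, a definable set differs from its solid part by a null set. Also, suppose that a first-order condition on $(u,\delta)$ holds, for each $u$, for all small $\delta>0$. Then it holds for $0<\delta\le\rho(u)$ with $\rho>0$ definable. We refer to this as *definability of thresholds*.

**(F2)** (Puiseux expansion with parameters.) Let $h(u,s)$ be definable for $u\in U$ and $0<s<b(u)$. There are integers $\nu,L\ge1$, independent of $u$, such that the germ of $\tau\mapsto h(u,\tau^\nu)$ at $0^+$ is either zero or a convergent Laurent series whose order lies in $[-L,L]$.

This follows from the subanalytic preparation theorem (Lion and Rolin, 1997). On each of finitely many cells, that theorem writes $h=a(u)|s-\theta(u)|^rV$ with $r$ rational. Here $V$ is an analytic unit evaluated at bounded functions of the forms $c(u)$ and $c(u)|s-\theta(u)|^{\pm1/\nu}$. For fixed $u$, all small $s>0$ lie in one cell. If $\theta(u)\ne0$, then $h$ is $a(u)$ times an analytic unit in $s$. If $\theta(u)=0$, boundedness excludes the negative powers, so $V$ is an analytic unit in $s^{1/\nu}$.

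**Lemma 9 (Cubes and grids).** *Let $(S_u)$ be a definable family of subsets of a fixed cube of $\mathbb R^d$. There are constants $C$ and $J$ such that:*

*(i) if $S_u$ contains no closed cube of side $t$, then $\mu(S_u)\le Ct$;*

*(ii) if $S_u$ is null, it contains no product of $d$ sets of cardinality $J$.*

**Proof.** (i) Put $S^0=S_u$ and $S^i=\{x:x+[0,t]e_i\subset S^{i-1}\}$. These sets are definable in $(u,t)$. A line parallel to $e_i$ meets $S^{i-1}$ in boundedly many intervals, and each loses length at most $t$ in $S^i$. Hence $\mu(S^{i-1}\setminus S^i)=O(t)$, while $S^d$ is empty.

(ii) The case $d=1$ is in (F1). For $d>1$, the first coordinates over which the slice of $S_u$ is not null form a null definable subset of $\mathbb R$. Their number is therefore bounded. For large $J$, choose a first coordinate of the product outside this set and use induction. ∎

## Appendix B. Analysis with finite advice

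Answers are noiseless in Sections B.1 to B.3.

### B.1 Accessible functions and their limits

A definable map $R:U\to\mathbb R^k$ is *refinable* if there are a program, a constant $C$ and a definable radius $\rho:U\to(0,1/4]$ with the following property. On any input $(u,r,\delta)$ such that
$$\|r-R(u)\|\le\delta,\qquad 0<\delta\le\rho(u),$$
the program returns a point within $\delta^2$ of $R(u)$ in at most $C\log(1/\delta)$ steps. We also require that all its queries occur within at most $C$ bisections, each on a segment along which membership changes at most once.

By iteration, any accuracy $\varepsilon<\delta$ is then reached in $O(\log(1/\varepsilon))$ steps, because the costs form a geometric series.

A function is *accessible* if it is a coordinate of a refinable map. We shall use the following rules.

- The coordinates of $u$ are accessible, and a concatenation of refinable maps is refinable.
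- Rational linear combinations of accessible functions are accessible: append the combination, and refine the other coordinates a bounded number of times.
- Accessibility is preserved by definable restriction and by precomposition with a polynomial map with rational coefficients.
- A function which is accessible on each piece of a finite definable partition is accessible. Pad the maps with zeros and append the index of the piece, which the program recovers by rounding.

**Lemma 10 (Limits).** *Let $a<b$ be definable functions on $U$. Let $s>0$ and $h$ be accessible on $\{(u,x):a(u)<x<b(u)\}$. Assume that $s(u,x)\to0$ and $h(u,x)\to h_0(u)\in\mathbb R$ as $x\downarrow a(u)$. Then $h_0$ is accessible.*

**Proof.** Take a refinable map $R$, with radius $\rho$, whose first three coordinates are $x,s,h$. By (F1), $s(u,\cdot)$ is continuous and strictly increasing near $a(u)$. Let $\xi(u,\cdot)$ be its inverse.

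Apply (F2) to $\xi-a$, to $\rho(u,\xi)$ and to the coordinates of $R(u,\xi)$. We obtain integers $\nu,L$, independent of $u$, with the following property. If
$$x(\tau)=\xi(u,\tau^\nu),\qquad V(\tau)=R(u,x(\tau)),$$
then $\tau^LV(\tau)=\sum_{k\ge0}c_k(u)\tau^k$ is analytic at $0$, and for small $\tau>0$,
$$x'(\tau)\ge\tau^L,\qquad \rho(u,x(\tau))\ge\tau^L,\qquad V'(\tau)=O(\tau^{-L-1}).\tag{1}$$
Throughout this proof, the constants in error terms may depend on $u$.

The $c_k$ are definable, being limits of definable functions. The third coordinate of $c_L$ is $h_0$. Put $\kappa=4L+2$ and $M=3\kappa$. It suffices to show that $\Theta=(c_0,\dots,c_{\kappa-1})$ is refinable. Let $\hat c$ be within $\delta$ of $\Theta(u)$ and put $\eta=\delta^{1/\kappa}$.

*Prediction.* For $j=1,\dots,M$, the program computes $\tau_j=j\eta$ and
$$r_j=\tau_j^{-L}\sum_{k<\kappa}\hat c_k\tau_j^k=V(\tau_j)+O(\eta^{3L+2}).$$
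Let $x_j$ be the first coordinate of $r_j$. By the first bound in (1), $x_j=x(\tau_j')$ for some $\tau_j'=\tau_j+O(\eta^{2L+2})$. By the third, $r_j=V(\tau_j')+O(\eta^{L+1})$. Hence, for small $\delta$,
$$a(u)<x_j<b(u),\qquad \|r_j-R(u,x_j)\|\le(\eta/2)^L\le\rho(u,x_j).\tag{2}$$

*Measurement.* By (2), the program for $R$ can be started at the exactly known argument $(u,x_j)$. At most $\lceil\log_2(M+\nu)\rceil$ iterations give $\tilde r_j$ with
$$\|\tilde r_j-R(u,x_j)\|\le\eta^{M+\nu}.\tag{3}$$
Let $\tilde\tau_j$ be the $\nu$-th root of the second coordinate of $\tilde r_j$. Since $s(u,x_j)=(\tau_j')^\nu$, we have $\tilde\tau_j=\tau_j'+O(\eta^{M+1})$. By (1), $\tilde r_j=V(\tilde\tau_j)+O(\eta^{M-L})$. Therefore
$$\tilde\tau_j^L\tilde r_j=\sum_{k<M}c_k\tilde\tau_j^k+O(\eta^M).$$

*Interpolation.* The program solves the $M$ equations $\sum_{k<M}\tilde c_k\tilde\tau_j^k=\tilde\tau_j^L\tilde r_j$. As $\delta\to0$, the matrix $((\tilde\tau_j/\eta)^k)_{j,k}$ tends to the invertible Vandermonde matrix $(j^k)_{j,k}$. Hence $\eta^k(\tilde c_k-c_k)=O(\eta^M)$. For $k<\kappa$ this gives
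$$\|\tilde c_k-c_k\|=O(\eta^{2\kappa+1}),$$
which is at most $\delta^2$ for small $\delta$.

*Uniformity.* Consider the following condition on $(u,\delta)$: for every $\hat c$ within $\delta$ of $\Theta(u)$, (2) holds, and for all $\tilde r_j$ satisfying (3), the interpolation is well defined and returns $\Theta(u)$ within $\delta^2$. This condition is first-order, since it does not mention the program for $R$. We have shown that it holds for small $\delta$. Definability of thresholds gives the radius for $\Theta$.

Finally, the number of calls to the program for $R$ is bounded in terms of $L$ and $\nu$. Each call has an accuracy parameter of at least $\eta^{M+\nu}$. The cost is thus at most $C'\log(1/\delta)$ with $C'$ independent of $u$, and the number of bisections is bounded. ∎

### B.2 Boundaries of observable sets

For a definable $T\subset\mathbb R^k\times[-\beta,\beta]$, with $k\geq1$, the *essential projection* of $T$ is the set of $z$ for which $\{y:(z,y)\in T\}$ is infinite, or equivalently has positive length.

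The *observable* sets form the smallest class which contains the $A_i$ and the semialgebraic sets defined over $\mathbb Q$, and which is stable under:

- Boolean operations;
- adding and permuting variables;
- essential projection along a variable with rational bounds;
- modification by a definable null set.

Let $T\subset\mathbb R^k$ be definable and let $v\neq0$. A *switch point* of $T$ along $(x,v)$ is a real number at which $t\mapsto\mathbf 1_T(x+tv)$ has different left and right limits. The number of switch points is bounded uniformly in $(x,v)$.

A *negligible set of lines* is a definable null set of pairs $(x,v)$, membership in which depends only on the line $x+\mathbb Rv$. For $k=1$, such a set is empty. We call $T$ *traceable* if, outside some negligible set of lines, its $j$-th switch point is an accessible function of $(x,v)$ wherever it exists, for every $j$.

**Lemma 11.** *Every observable set is traceable.*

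**Proof.** *Initial sets.* Membership in these sets can be tested in a bounded number of steps. Partition the pairs $(x,v)$ according to the direction of the switch at the switch point $t^*$. Choose $\rho$ so that membership is constant on $[t^*-2\rho,t^*)$ and on $(t^*,t^*+2\rho]$. Then one bisection of $[r-\delta,r+\delta]$ refines $t^*$.

*Elementary operations.* A switch point of a Boolean combination is a switch point of one of the combined sets, so the rule on partitions applies. Adding or permuting variables amounts to precomposition with a surjective linear map. The lines that this map collapses or sends to exceptional lines are negligible. A null modification changes switch points only on the lines which meet it in an infinite set, and these are negligible by Fubini's theorem.

*Essential projection.* Let $T\subset\mathbb R^k\times[-\beta,\beta]$ be traceable with exceptional set $\mathcal N$. Let $T'$ be its essential projection. Given $(x,v)$, consider the lines
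$$\ell_{\tau,c}:\ y\mapsto(x+(c-\tau y)v,\ y).$$
Call $(x,v)$ *good* if $\ell_{\tau,c}\notin\mathcal N$ for almost all $(\tau,c)$. This property is definable and depends only on $x+\mathbb Rv$.

Since $\mathcal N$ is null and invariant under reparametrization, the line $y\mapsto(x'+yv',y)$ is outside $\mathcal N$ for almost all $(x',v')$. For $\tau\ne0$, the linear map $(x,v)\mapsto(x+cv,-\tau v)$ is invertible. By Fubini's theorem, the pairs which are not good are therefore negligible.

Let $a=a(x,v)$ be the $j$-th switch point of $T'$ along a good pair. We treat the pairs for which $T'$ lies to the right of $a$. The other pairs are symmetric. Put
$$S=\{(t,y):(x+tv,y)\in T\}.$$
Choose definably $\varepsilon>0$ such that the slices of $S$ are finite for $t\in(a-\varepsilon,a)$ and infinite for $t\in(a,a+\varepsilon)$. Then $K=\operatorname{reg}(S\cap\{|t-a|<\varepsilon\})$ is compact and $\min_Kt=a$. The function
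$$m(\tau)=\min_{(t,y)\in K}(t+\tau y)$$
satisfies $|m(\tau)-a|\le\beta|\tau|$. It is concave and definable, so it is differentiable outside a finite set. At a point of differentiability, the minimizer is unique.

For every sufficiently small $\tau>0$, the minimizer is thus unique, $2\beta\tau<\varepsilon$, and only finitely many $c$ satisfy $\ell_{\tau,c}\in\mathcal N$. Fix such a $\tau$. For all $c>m(\tau)$ close enough to $m(\tau)$, the following properties hold.

- The line $\ell_{\tau,c}$ is not in $\mathcal N$.
- The segment $\{t+\tau y=c,\ |y|\le\beta\}$ lies in the strip $|t-a|<\varepsilon$.
- The segment meets the interior of $S$. Indeed, the values of $t+\tau y$ on the part of this interior inside the strip form an open definable set with infimum $m(\tau)$.
- The traces of $S$ and $K$ on the segment differ by a finite set, because $S$ and $K$ differ by a null set in the strip.

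Consequently $T$ has a first and a last switch point $y_-<y_+$ along $\ell_{\tau,c}$, and the corresponding points of the plane lie in $K$. As $c\downarrow m(\tau)$, both points tend to the unique minimizer. The width $y_+-y_-$ is therefore a positive accessible function of $(x,v,\tau,c)$ which tends to zero.

All the thresholds above are definable. Apply Lemma 10 with parameter $(x,v,\tau)$, variable $c$, $s=y_+-y_-$ and $h=c$. It shows that $m(\tau)$ is an accessible function of $(x,v,\tau)$. Apply it again with parameter $(x,v)$, variable $\tau$, $s=\tau$ and $h=m(\tau)$. It shows that $a$ is accessible. ∎

### B.3 Reduction of problems to observable sets

Ordinary quantifiers are sensitive to null sets, whereas essential projections are not. The next lemma bridges this difference.

**Lemma 12.** *If a problem has a solution, it has a solution $b$ such that every interval $(b_i-1,b_i+1)$ is observable. Up to null modifications, the sequence of operations producing this interval depends only on the problem.*

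**Proof.** Let $\mathcal V$ be the class of compact definable sets $K$ for which
$$K^+=\{(x,r):\operatorname{dist}(x,K)<r\}$$
is observable. We use two observations. The projection of an open set is its essential projection. Also, a quantifier over $(0,1)$ applied to a condition which is monotone in that variable can be expressed by essential projection and complementation.

*Step 1: stability of $\mathcal V$.* If $T$ is bounded and observable, then $\operatorname{reg}T\in\mathcal V$. Indeed, $(x,r)\in(\operatorname{reg}T)^+$ if and only if $\{y\in T:\|x-y\|<r\}$ has positive measure, which is an iterated essential projection.

The class $\mathcal V$ contains the compact semialgebraic sets defined over $\mathbb Q$. It is stable under unions, products and permutations of coordinates. It is stable under coordinate projections because $K^+$ is open. For $K,K'\in\mathcal V$, compactness gives
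$$\operatorname{dist}(x,K\cap K')\le r\iff\forall\varepsilon\ \exists y:\ \|x-y\|<r+\varepsilon,\ \operatorname{dist}(y,K)<\varepsilon,\ \operatorname{dist}(y,K')<\varepsilon,$$
$$\operatorname{dist}(x,K\setminus K')<r\iff\exists\eta\ \forall\varepsilon\ \exists y:\ \|x-y\|<r-\eta,\ \operatorname{dist}(y,K)<\varepsilon,\ \operatorname{dist}(y,K')>\eta.$$
Here $\varepsilon,\eta\in(0,1)$ and $y$ ranges over a large open cube. The innermost conditions are open, and they are monotone in $\varepsilon$ and $\eta$. Strict and weak inequalities on a distance differ by a null set. Hence $K\cap K'$ and $\overline{K\setminus K'}$ belong to $\mathcal V$.

*Step 2: arbitrary projections.* Let $\mathcal C$ consist of the finite unions of differences $K\setminus K'$ with $K,K'\in\mathcal V$. It is stable under unions, intersections, differences, products and permutations. We show that it is stable under the projection $\pi$ which deletes the last coordinate.

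Let $E=\pi(K\setminus K')$ be nonempty. Then $\overline E=\pi(\overline{K\setminus K'})\in\mathcal V$. For a rational cube $Q\supset K$, put
$$D=\{(z,\eta)\in Q\times[0,1]:\eta\le\operatorname{dist}(z,K')\}.$$
This set is observable and equals $\operatorname{reg}D\cup(Q\times\{0\})$, so it belongs to $\mathcal V$. Therefore $\mathcal V$ also contains
$$H=\{(\pi z,\eta):z\in K,\ (z,\eta)\in D\}.$$
We can write $H=\{(x,\eta):x\in\pi K,\ 0\le\eta\le g(x)\}$, where $g$ is definable and $E=\{g>0\}$. By Step 1, $\mathcal V$ contains
$$Z=\Big\{x:(x,0)\in\overline{(\overline E\times[0,1])\setminus H}\Big\}.$$

If $x\in\overline E\setminus Z$, then $(x,\eta)\in H$ for small $\eta>0$, so $x\in E$. Hence
$$E=(\overline E\setminus Z)\ \cup\ \pi\big((K\cap\pi^{-1}Z)\setminus K'\big).\tag{4}$$
A point of $Z$ either lies in $\overline E\setminus E$ or is a discontinuity of the restriction of $g$ to $\overline E$. Split $\overline E$ into cells $F$ on which $g$ is continuous. The discontinuities lie in the sets $\overline F\setminus F$, so $\dim Z<\dim E$ by (F1).

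The last term of (4) has the same form as $E$ and a smaller dimension. If $E\subset\mathbb R^k$, it is empty after $k+1$ applications of (4). Thus $E\in\mathcal C$, by a construction which does not depend on the $A_i$.

*Step 3: conclusion.* By induction on formulas, the solution set of every problem lies in $\mathcal C$. In a nonempty definable subset of $[-B,B]$, select the least element if there is one, and otherwise the midpoint of the first connected component. Applying this rule to one coordinate after another selects a solution $b$.

The rule is first-order, so each $\{b_i\}$ is the solution set of a problem. Hence $\{b_i\}\in\mathcal C$, and $\{b_i\}\in\mathcal V$ by taking closures. Projecting the open set $\{b_i\}^+$ along $r\in(0,1)$ gives $(b_i-1,b_i+1)$. ∎

### B.4 Proofs of the results of Section 3

**Proof of Theorem 3.** Take $b$ from Lemma 12. By Lemma 11, the interval $(b_i-1,b_i+1)$ is traceable, and there is no exceptional line in dimension one. Evaluating at $(x,v)=(0,1)$ shows that $b_i-1$ is a coordinate of a refinable vector $\Theta$, with some radius $\rho>0$.

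Write into the program a rational $\delta_0\in(0,\rho]$ and a rational vector within $\delta_0$ of $\Theta$. Then $O(\log n)$ refinements reach accuracy $2^{-n}$. They take $O(n)$ steps in total and use $O(\log n)$ bisections.

If $p>0$, fix a rational $p_0\in[p,1/2)$. Feige et al. (1994) show that binary search among $M$ positions, with independent errors of probability at most $p_0$, can be performed in $O(\log(M/\gamma))$ steps with failure probability $\gamma$. Replace each bisection by this procedure, with $\gamma=n^{-3}$. The cost becomes $O(n+\log^2n)$. The run reproduces the noiseless one except with probability $O(n^{-3}\log n)$, and a counter stops it after $Cn$ steps in any case. ∎

**Proof of Proposition 4.** Write $A_x=\{y:y\succ x\}$ and $\tilde A_x=\{y:(x,y)\in\operatorname{reg}A_f\}$. Outside a definable null set $Z\subset\mathcal X$, these two slices differ by a null set. Let
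$$G_t=\{x\in\mathcal X:\tilde A_x\text{ contains no closed cube of side }t\}.$$
These sets increase with $t$. By Lemma 9(i), $q\le Ct$ on $G_t\setminus Z$.

Each $G_t$ has positive measure. To see this, let $Y_0,\dots,Y_m$ be independent and uniform on $\mathcal X$. Since the sets $A_x$ are nested,
$$\mathbb E\min_{1\le i\le m}q(Y_i)=\mathbb P(Y_0\succ Y_i\text{ for all }i\ge1)\le\frac1{m+1}.$$
So $\{q<t^d\}$ has positive measure, and outside $Z$ it is contained in $G_t$.

By (F1), $G_t$ contains a cube with definable center $\gamma(t)$ and definable radius $w(t)>0$. By (F2), there are $\nu$ and $L$ such that $\gamma(\tau^\nu)$ is analytic at $0$ and $w(\tau^\nu)\ge2\tau^L$ for small $\tau$. For some rational $\tau_0\in(0,1)$, the Taylor coefficients $c_0,\dots,c_L$ of $\gamma(\tau^\nu)$ therefore satisfy
$$\forall\tau\in(0,\tau_0)\ \ \forall x:\qquad\Big\|x-\sum_{k\le L}c_k\tau^k\Big\|\le\tau^L\ \Longrightarrow\ x\in G_\tau.\tag{5}$$
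Choose a rational bound on these coefficients. Together with this bound, and for a large enough $B$, condition (5) is a problem in the unknown $c$, and it has a solution. Theorem 3 provides a solution $c$ and a program approximating it.

Given a large $n$, put $\tau=2^{-n}$. In $O(n)$ steps we compute a point $z$ within $\tau^L/2$ of $\sum_kc_k\tau^k$. We then output the grid
$$z+\frac{\tau^L}{2J}\{1,\dots,J\}^d,$$
where $J$ is given by Lemma 9(ii) for $Z$. By (5), this grid lies in $G_\tau$. One of its points avoids $Z$, and so has loss at most $C2^{-n}$. Taking $n$ to be a small constant multiple of $N$ completes the proof. ∎

## Appendix C. Analysis of the adaptive algorithms

**Proof of Theorem 5.** Let $P_j$ be the program of Proposition 4. In a late round $k$, it fails with probability $O(4^{-k})$. By Hoeffding's inequality, some majority vote of the round is wrong with probability at most $k^2e^{-(1-2p)^2k^2}$. Both bounds are summable, and neither event occurs when $p=0$.

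By the Borel–Cantelli lemma, $q(\hat x)\le\exp(-c2^{k-j})$ at the end of every sufficiently late round $k$. The first $k$ rounds use at most $2^{k+1}+O(k^5)$ queries. For large $n$, the last completed round therefore satisfies $2^k\ge n/8$. ∎

**Proof of Corollary 6.** By identifiability, (F1) and (F2), there is $L$ such that $\{f>\max f-t\}$ contains a cube of side $t^L$ for all small $t$. Hence $f(x)\le\max f-t$ implies $q(x)\ge t^{Ld}$, which gives the first claim.

Suppose now that $f$ is continuous. The largest distance from a point of $\{f\ge\max f-t\}$ to the maximizers is a definable function of $t$ which tends to zero. By (F2), it is $O(t^\alpha)$ for some $\alpha>0$. ∎

**Proof of Theorem 7.** Let $b$ be the solution from Lemma 12. We first build a slow estimator of $b$, and then use it to select a program.

*Slow tests.* Let $T$ be observable and let $Q$ be a rational box. We claim that there are randomized tests $\mathsf T_N$, depending only on $Q$ and on the construction of $T$, such that
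$$\int_Q\mathbb P(\mathsf T_N(x)\ne\mathbf 1_T(x))\,dx\le1/N\quad\text{for all large }N.$$
Each test uses a number of queries bounded in advance.

For the $A_i$, take a majority of $2N+1$ queries. Semialgebraic sets are tested exactly. For Boolean operations and added variables, use the previous tests with index $N^2$. Null modifications change nothing.

For an essential projection, draw $4^N$ uniform values $y\in[-\beta,\beta]$, and accept if $\mathsf T_{8^N}(x,y)$ accepts for one of them. The integrated error is at most $O(2^{-N})+\mu(E_{2^{-N}})$, where $E_t$ is the set of $x\in Q$ whose slice has length in $(0,t)$.

The sets $E_t$ form a definable family which decreases to the empty set as $t\downarrow0$. The supremum of the sides of cubes contained in $E_t$ thus tends to zero, and is $O(t^\alpha)$ for some $\alpha>0$ by (F2). Lemma 9(i) gives $\mu(E_t)=O(t^\alpha)$, which proves the claim.

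*Slow estimator.* We have
$$b_i=\frac12\int_{-B-1}^{B+1}x\,\mathbf 1\{|x-b_i|<1\}\,dx.$$
Monte Carlo integration with $N^2$ points and the test $\mathsf T_N$ has expected error $O(1/N)$. Let $\tilde b_m$ be the estimate obtained with $N=m^4$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\tilde b_m-b\|\le1/m$ for all large $m$. Let $m(k)\to\infty$ so slowly that $\tilde b_1,\dots,\tilde b_{m(k)}$ cost $O(2^k)$ queries in total.

*Selection.* Run the programs as in AdaTrack, and let $z_{j,k}$ be the output of $P_j$ in round $k$. Call a pair $(j,l)$, with $j\le l\le k$, *admissible in round $k$* if
$$\|z_{j,k'}-\tilde b_{m(k)}\|\le e^{-2^{k'}/l}+1/m(k)\quad\text{for all }k'\in[l,k].$$
A missing output counts as a violation. Return $z_{j,k}$ for an admissible pair with the least $l$, or an arbitrary point if there is none.

By Theorem 3 and the Borel–Cantelli lemma, almost surely some pair $(j^*,l^*)$ is admissible in all late rounds. Only finitely many pairs have $l\le l^*$. If such a pair is admissible infinitely often, letting $k\to\infty$ along those rounds gives $\|z_{j,k'}-b\|\le e^{-2^{k'}/l}$ for all $k'\ge l$. The other pairs are eventually never selected. The error after every late round $k$ is therefore at most $e^{-2^k/l^*}$, and $O(2^k)$ queries have been used. ∎

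## Appendix D. Proof of the lower bounds

For $\theta_k\in[0,1]$, let
$$\varphi(x)=\frac14+\sum_{k\ge0}\theta_ke_k(x),\qquad e_k(x)=\frac14\Big(\frac x4\Big)^k.$$
This function is analytic near $[0,1]$, where it takes values in $[1/4,7/12]$. Given an increasing function $w$ with $w(0)=0$, consider the tube
$$\Gamma=\{(x,y)\in[0,1]^2:|y-\varphi(x)|\le w(x)\}.$$
Put $f(x,y)=-x$ on $\Gamma$ and $f=-2$ elsewhere. An evaluation of $f$ reveals only whether the point is a *hit*, that is, whether it lies in $\Gamma$.

**Lemma 13.** *Let $m\ge5$, $1\le D\le m$ and $0<\xi\le1/4$. Let $\theta_0,\dots,\theta_{D-1}$ be independent and uniform on $[0,1]$, and fix the other coefficients. An algorithm making $m$ evaluations obtains a hit with abscissa at most $\xi$ with probability at most*
$$27m^{-2}+3m^8\,w(2\xi)\,3^{m/D}(16m/\xi)^D.$$

**Proof.** We may assume that the algorithm is deterministic. Put $g=\xi/(2m)$.

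*Reduction to one jump.* Follow the least abscissa of the hits so far, truncated to $[\xi,2\xi]$ and initially equal to $2\xi$. If it reaches $\xi$, then some step lowers it by at least $2g$. So there are $i\le m$ and $t\in\{\xi,\xi+g,\dots,2\xi\}$ such that all hits before step $i$ have abscissa at least $t$, while step $i$ is a hit with abscissa at most $t-g$. There are at most $3m^2$ pairs $(i,t)$. Fix one.

Simulate the algorithm, declaring every point with abscissa below $t$ to be a miss. On the event just described, the simulation and the real run choose the same first $i$ points. For the points with abscissa at least $t$, record whether they lie above, in or below $\Gamma$. The first $i-1$ steps then split $[0,1]^D$ into at most $3^m$ convex pieces. On each piece, the $i$-th point $(x,y)$ is fixed.

Discard the pieces of volume less than $3^{-m}m^{-4}$. Discard also those whose centroid is within $m^{-5}$ of a facet of the cube. By Markov's inequality, at least half of such a piece lies within $2m^{-5}$ of that facet. The total discarded volume is at most $m^{-4}+8Dm^{-5}\le9m^{-4}$.

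*A direction of uncertainty.* Let $\Pi$ be a remaining piece with centroid $z$ and with $x\le t-g$. Identify $h\in\mathbb R^D$ with the polynomial $\sum_kh_ke_k$. Let $x_r\in[t,1]$ be the abscissas of the recorded points, of which there are fewer than $m$. Let $\omega_r>0$ be the length of the range of $h\mapsto h(x_r)$ on $\Pi$. Define a Euclidean norm by
$$|h|_*^2=\sum_r\frac{h(x_r)^2}{\omega_r^2}+\int_t^1h(s)^2\,ds.$$

By the Minkowski–Radon inequality, the distance from the centroid of a convex body in $\mathbb R^D$ to any supporting hyperplane is at least $1/(D+1)$ times the corresponding width. Hence
$$|h|_*<\frac1{D+1}\ \text{ and }\ \|h\|\le m^{-5}\quad\Longrightarrow\quad z+h\in\Pi.\tag{6}$$

Let $\chi_0,\dots,\chi_{D-1}$ be the Gram–Schmidt orthogonalization of $e_0,\dots,e_{D-1}$ for this norm, without normalization. The change of basis has determinant one, and $|h|_*^2\le m$ on $\Pi-z$. Therefore
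$$3^{-m}m^{-4}\le\mu(\Pi)\le\prod_k\frac{2\sqrt m}{|\chi_k|_*}.$$
So some $\chi=\chi_k$ satisfies $|\chi|_*\le2m^{9/2}3^{m/D}$.

This is an orthogonal polynomial for a positive measure on $[t,1]$, so all its zeros $\zeta_1,\dots,\zeta_k$ lie in $[t,1]$, and
$$\chi(s)=\frac14\prod_{r\le k}\frac{s-\zeta_r}{4}.$$
It follows that its coefficient vector satisfies $\|\chi\|\le2^D$, and that $|\chi(x)|\ge(g/4)^D$.

By (6), $z\pm\lambda\chi\in\Pi$ for $\lambda=2^{-D}3^{-m/D}m^{-5}$. Hence the range of $\varphi(x)$ on $\Pi$ has length at least $2\lambda(g/4)^D$.

*Conclusion.* Under the uniform law on a convex body in $\mathbb R^D$, the density of a linear functional is at most $D$ divided by the length of its range. This follows by taking the two cones over a section whose apexes minimize and maximize the functional. The conditional probability of a hit at step $i$ is thus at most
$$\frac{D\,w(2\xi)}{\lambda(g/4)^D}\le m^6\,w(2\xi)\,3^{m/D}(16m/\xi)^D.$$
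Add the discarded volume and sum over $(i,t)$. ∎

**Proof of Theorem 8.** Apply Lemma 13 with $m=2n+1$ to the points of the first $n$ queries, followed by $\hat X_n$. If none of them is a hit with abscissa at most $\xi$, and if $w(\xi)\le1/4$, then
$$q(\hat X_n)\ge\mu(\Gamma\cap\{x\le\xi\})\ge\xi\,w(\xi/2).\tag{7}$$

For (i), take $\theta_k=0$ for $k\ge D$, $w(x)=x^{2D}$ and $\xi=e^{-2m/D^2}$. Then $f$ is semialgebraic. The second term in Lemma 13 equals $3m^8(64m)^D(3/e^2)^{m/D}$, which is summable. The right side of (7) is at least $4^{-D}e^{-6m/D}$, which exceeds $e^{-13n/D}$ for large $n$.

For (ii), let all the $\theta_k$ be independent and uniform, and take $w(x)=e^{-1/x}$. Then $f$ is definable in $\mathbb R_{\mathrm{an},\exp}$. Choose
$$D=\big\lceil\sqrt{m/\log m}\,\big\rceil,\qquad\xi=\frac1{10\sqrt{m\log m}},$$
and condition on the $\theta_k$ with $k\ge D$. The logarithm of the second term in Lemma 13 is at most $(-5+\log3+3/2+o(1))\sqrt{m\log m}$, so this term is again summable. The right side of (7) is $\xi e^{-20\sqrt{m\log m}}$, which exceeds $e^{-30\sqrt{n\log n}}$ for large $n$.

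In both cases, the Borel–Cantelli lemma gives the bound for all large $n$, almost surely over $\theta$ and the randomness of the algorithm. By Fubini's theorem, it holds almost surely for some fixed $\theta$. ∎
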